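\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\contrib}[1]{\paragraph{Contributions of this section.} \emph{#1}\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Adv2 in Two Inequalities: \\ A Direct Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the main theorem of \citet{JMS25}: in an adversarial Markov decision process with episodes of length $H$, running any adversarial-learning strategy with regret bound $B_{T,A}$ on the advantage functions yields a regret of at most $H(H+1)\,B_{T,A}$. The existing proof decomposes the regret of each episode by the performance difference lemma and then sums over episodes. We sum first. The theorem, stated for all starting stages and states, then serves as its own induction hypothesis, and the induction step is a chain of two inequalities. The proof uses no auxiliary lemma, no state distribution and no telescoping sum. We then derive the other guarantees of that article. In particular, its analysis of exponential weights shrinks to a few lines, and the number of reward regimes in the bound improves to one plus the variation of the rewards.
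\end{abstract}

\section{Introduction}

This article is about the reduction of policy optimization in adversarial Markov decision processes [MDPs] to adversarial learning. The reduction places one learner at each stage and state, and feeds it with the advantages of the policy just played. \citet{JMS25} call this strategy \texttt{Adv2}. Their main result (Theorem~1 therein) states that any regret bound for the local learners gives a regret bound in the MDP. Our aim is to prove this result, with the same assumptions and the same constant, straight from Bellman's equations.

\subsection{Brief literature review}

We first describe the existing proofs, and then the arguments that are closest to ours.

\paragraph{Proofs by the performance difference lemma.}
The reduction originates with \citet{ED09}. In the episodic setting, the shortest analysis that we know of is the one by \citet[Section~6]{Shani20}, which \citet{JMS25} extended from exponential weights to arbitrary strategies; see also \citet{Cai20} and \citet{Tiapkin25}. It rests on the performance difference lemma of \citet{KL02}, an identity that writes the difference between the values of two policies as a sum of advantages weighted by state distributions. \citet[Section~2]{JL24} obtain a discounted analogue for a fixed cost function, again from this lemma.

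\paragraph{Inductive arguments in neighboring settings.}
Backward induction is the basic tool of dynamic programming, and we claim no credit for the idea of combining it with local regret bounds. This idea underlies counterfactual regret minimization on game trees \citep{ZJBP07}. The work closest to ours is the laminar regret decomposition of \citet[Theorems~1 and~2]{FKS19}, an exact recursion for the regret on a decision tree, which is then unrolled into a weighted sum of local regrets. We also draw on the analysis of V-learning \citep{JLWY21}, where backward induction and local bandit guarantees show that incremental value estimates with bonuses are optimistic. Finally, \citet{JPR23} avoid the performance difference lemma in their study of policy mirror descent, in a discounted MDP with a fixed reward function.

\subsection{Contributions and outline of this article}

Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:core} contains the complete proof of the main theorem and compares it with the earlier ones. Our contribution there is the choice of the induction hypothesis: with an inequality between \emph{cumulative} values, no decomposition of the regret has to be established.

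\paragraph{Extensions.}
Section~\ref{sec:ext} recovers the guarantees on the last iterate, on stronger forms of regret and on aggregation of policies, and treats optimistic estimates of value functions.

\paragraph{The special case of exponential weights.}
Section~\ref{sec:exp} gives a short proof of a stronger form of Theorem~4 of \citet{JMS25}, the result with the longest proof in that article.

\section{Setting and aims}
\label{sec:setting}

\paragraph{Notation.}
We write $[n] = \{1,\ldots,n\}$, and $\cP(\mathcal{X})$ for the probability distributions on a finite set $\mathcal{X}$. The average of a function $g$ under a distribution $w$ is $\langle w,g\rangle$. Unless stated otherwise, $\sum_t$ ranges over $t \in [T]$.

\paragraph{Setting.}
The state space $\cS$ and the action space $\cA$ are finite, with $A = |\cA|$. All episodes have $H$ stages, start from the state $s_1$, and share the transition kernels $\cT_h : \cS\times\cA \to \cP(\cS)$. The mean rewards $r_{t,h} : \cS\times\cA\to[0,1]$ depend arbitrarily on the episode $t$. A policy $\bpi$ consists of $H$ maps $\pi_h : \cS\to\cP(\cA)$.

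Let $V_h^{\bpi,t}(s)$ be the expected reward that $\bpi$ collects in stages $h,\ldots,H$ of episode $t$ when started from $s$. Let $Q_h^{\bpi,t}(s,a)$ be the same quantity when the action at stage $h$ is set to $a$. Both lie in $[0,H-h+1]$. Equivalently, they are defined by Bellman's equations
\begin{equation}
\label{eq:bellman}
Q_h^{\bpi,t}(s,a) = r_{t,h}(s,a) + \bigl\langle \cT_h(\,\cdot\,|s,a),\, V_{h+1}^{\bpi,t} \bigr\rangle
\qquad\mbox{and}\qquad
V_h^{\bpi,t}(s) = \bigl\langle \pi_h(\,\cdot\,|s),\, Q_h^{\bpi,t}(s,\,\cdot\,) \bigr\rangle\,,
\end{equation}
with $V_{H+1}^{\bpi,t} \equiv 0$ (so that the choice of $\cT_H$ is irrelevant).

\paragraph{Aim.}
The learner plays a policy $\bpi_t$ in episode $t$. We abbreviate its value functions as $V_h^t = V_h^{\bpi_t,t}$ and $Q_h^t = Q_h^{\bpi_t,t}$, and denote its advantages by $A_h^t(s,a) = Q_h^t(s,a) - V_h^t(s)$. We want to bound
\[
R_T = \max_{\bpi} \sum_t \bigl( V_1^{\bpi,t}(s_1) - V_1^t(s_1) \bigr)\,.
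\]

\section{Methodology and core result: induction on cumulative values}
\label{sec:core}

\contrib{We state the main theorem of \citet{JMS25} and prove it using only its assumption and the equations~\eqref{eq:bellman}.}

\subsection{Reminder on adversarial learning}

A strategy $\varphi = (\varphi_t)_{t\geq1}$ maps past reward vectors to weights $w_t = \varphi_t(g_1,\ldots,g_{t-1}) \in \cP(\cA)$.

\begin{definition}
\label{def:adv}
The strategy $\varphi$ has regret bound $B_{T,A}$ for rewards bounded by $M$ if, for every sequence of vectors $g_t \in [-M,M]^{\cA}$, every $T \geq 1$ and every $a\in\cA$,
\[
\sum_t g_t(a) - \sum_t \langle w_t, g_t\rangle \leq 2M\,B_{T,A}\,.
\]
\end{definition}

Bounds of order $\sqrt{T\ln A}$ are achievable \citep{CBL06}, but we use no property of $B_{T,A}$.

\subsection{The regret bound and its proof}

Given a strategy $\varphi_h = (\varphi_{t,h})_{t\geq1}$ for each stage $h$, the \texttt{Adv2} strategy plays
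\begin{equation}
\label{eq:adv2}
\pi_{t,h}(\,\cdot\,|s) = \varphi_{t,h}\bigl( A_h^1(s,\,\cdot\,),\ldots,A_h^{t-1}(s,\,\cdot\,) \bigr)\,.
\end{equation}

\begin{theorem}[{\citealp[Theorem~1]{JMS25}}]
\label{th:main}
If each $\varphi_h$ has regret bound $B_{T,A}$ for rewards bounded by $H-h+1$, then the policies~\eqref{eq:adv2} satisfy $R_T \leq H(H+1)\,B_{T,A}$ for all $T\geq1$.
\end{theorem}

\begin{proof}
Fix $T$ and let $\epsilon_h = 2(H-h+1)\,B_{T,A}$. The vectors $A_h^t(s,\,\cdot\,)$ are bounded by $H-h+1$ and have mean zero under $\pi_{t,h}(\,\cdot\,|s)$. Definition~\ref{def:adv} therefore reads, for all $h,s,a$,
\begin{equation}
\label{eq:local}
\sum_t Q_h^t(s,a) \leq \sum_t V_h^t(s) + \epsilon_h\,.
\end{equation}
Fix a policy $\bpi$ and let $c_h = \epsilon_h+\cdots+\epsilon_H$. We show by backward induction on $h$ that, for all $s$,
\begin{equation}
\label{eq:global}
\sum_t V_h^{\bpi,t}(s) \leq \sum_t V_h^t(s) + c_h\,.
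\end{equation}
Both sides vanish for $h=H+1$. If~\eqref{eq:global} holds at stage $h+1$, then for all $s,a$,
\begin{equation}
\label{eq:step}
\sum_t Q_h^{\bpi,t}(s,a) \ \leq\ \sum_t Q_h^t(s,a) + c_{h+1} \ \leq\ \sum_t V_h^t(s) + c_h\,.
\end{equation}
The first inequality is the induction hypothesis averaged under $\cT_h(\,\cdot\,|s,a)$, with $\sum_t r_{t,h}(s,a)$ added to both sides. The second is~\eqref{eq:local}. Averaging~\eqref{eq:step} under $\pi_h(\,\cdot\,|s)$ gives~\eqref{eq:global} at stage $h$. The theorem is the case $h=1$ and $s=s_1$, since $c_1 = H(H+1)\,B_{T,A}$.
\end{proof}

\subsection{Comments}

\paragraph{What is removed.}
The earlier proof also begins with~\eqref{eq:local}. It then introduces the distributions of the states visited by $\bpi$, and proves the performance difference lemma by telescoping along a random trajectory. It applies this lemma to each episode, moves the sum over episodes inside the sums over stages, states and actions, and bounds the result. One can shorten the proof of the lemma by unrolling a one-step recursion, but the state distributions, the identity and the rearrangement remain. Here, the single line~\eqref{eq:step} replaces all three.

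The route through \citet{FKS19} is also longer. It requires unfolding the MDP into its tree of histories, deriving an exact recursion by optimizing over each subtree, and unrolling that recursion with reach probabilities.

Both routes compute the weight with which each local regret enters the total, and then only use that the weights of a stage sum to one. Summing over episodes first lets us replace each local regret by the constant $\epsilon_h$ as soon as it appears. Averaging leaves constants unchanged, so there are no weights to track. The weights remain useful for other purposes, notably when local bounds depend on the state, as they do under bandit feedback.

\begin{remark}
\label{rk:general}
The derivation of~\eqref{eq:global} from~\eqref{eq:local} is valid for any policies $\bpi_t$ and any real numbers $\epsilon_h$, with $t$ ranging over any finite set of episodes. We use it in this form below.
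\end{remark}

\begin{remark}
If the strategies are fed with $Q_h^t(s,\,\cdot\,)$ instead of $A_h^t(s,\,\cdot\,)$, they earn $V_h^t(s)$ in round $t$, and Definition~\ref{def:adv} again reads~\eqref{eq:local}. The proof thus covers this variant too.
\end{remark}

\section{Extensions}
\label{sec:ext}

\contrib{The results below are known. We check that none of them needs the performance difference lemma.}

\subsection{Convergence of the last iterate}

We use the classical policy-improvement argument \citep{Howard60}.

\begin{lemma}
\label{lm:improve}
Fix $t$ and let $U_h^t(s) = \bigl\langle \pi_{t+1,h}(\,\cdot\,|s),\, Q_h^t(s,\,\cdot\,)\bigr\rangle$. If $U_h^t \geq V_h^t$ pointwise for all $h \in [H]$, then $V_h^{\bpi_{t+1},t} \geq U_h^t \geq V_h^t$ pointwise for all $h \in [H]$.
\end{lemma}

\begin{proof}
Assume that $V_{h+1}^{\bpi_{t+1},t} \geq V_{h+1}^t$, which is true for $h=H$. Then $Q_h^{\bpi_{t+1},t} \geq Q_h^t$ by~\eqref{eq:bellman}. Averaging under $\pi_{t+1,h}$ gives $V_h^{\bpi_{t+1},t} \geq U_h^t \geq V_h^t$, and we conclude by backward induction.
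\end{proof}

Following \citet{JMS25}, we say that a strategy has monotone weights if $\langle w_{t+1},g_t\rangle \geq \langle w_t,g_t\rangle$ always holds.

\begin{corollary}[{\citealp[Theorem~2]{JMS25}}]
In Theorem~\ref{th:main}, assume also that the $\varphi_h$ have monotone weights and that the mean rewards do not depend on $t$. Then
$\max_{\bpi} V_1^{\bpi,T}(s_1) - V_1^T(s_1) \leq H(H+1)\,B_{T,A}/T$.
\end{corollary}

\begin{proof}
For $g_t = A_h^t(s,\,\cdot\,)$, monotonicity states that $U_h^t(s) \geq V_h^t(s)$. By Lemma~\ref{lm:improve}, $V_1^t(s_1)$ is non-decreasing in $t$. The last gap is therefore at most the average gap $R_T/T$.
\end{proof}

\subsection{Stronger forms of regret and aggregation of policies}

Suppose that each $\varphi_h$ has regret at most $2(H-h+1)\,B_{T,A,\tau}$ on every interval $I \subseteq [T]$ of length $\tau$. Then~\eqref{eq:local} holds with this value of $\epsilon_h$ and with sums over $I$. By Remark~\ref{rk:general}, the regret of \texttt{Adv2} on $I$ is at most $H(H+1)\,B_{T,A,\tau}$. This is Theorem~3 of \citet{JMS25}.

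Their two remaining corollaries on these topics need no change. The tracking bound is obtained by summing the last bound over intervals. The aggregation bound is Theorem~\ref{th:main} in the MDP whose actions are the expert policies.

\subsection{Optimistic estimates of value functions}

Let the strategies be fed with estimates $\widehat{Q}_h^t(s,\,\cdot\,) \in [0,M]^{\cA}$, or with $\widehat{Q}_h^t(s,\,\cdot\,) - \widehat{V}_h^t(s)$, where $\widehat{V}_h^t(s) = \langle \pi_{t,h}(\,\cdot\,|s), \widehat{Q}_h^t(s,\,\cdot\,)\rangle$ and $\widehat{V}_{H+1}^t \equiv 0$. Assume that they have regret bound $B_{T,A}$ for rewards bounded by $M$, and that the estimates are optimistic:
\[
\widehat{Q}_h^t(s,a) \geq r_{t,h}(s,a) + \bigl\langle \cT_h(\,\cdot\,|s,a),\, \widehat{V}_{h+1}^t \bigr\rangle \qquad \mbox{for all } t,h,s,a\,.
\]
The proof of Theorem~\ref{th:main} applies with $\widehat{Q}_h^t$ and $\widehat{V}_h^t$ in place of $Q_h^t$ and $V_h^t$. Indeed, \eqref{eq:local} holds with $\epsilon_h = 2M B_{T,A}$, and optimism preserves the first inequality of~\eqref{eq:step}. Hence
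\[
R_T \leq 2HM\,B_{T,A} + \sum_t \bigl( \widehat{V}_1^t(s_1) - V_1^t(s_1) \bigr)\,.
\]
\citet{Cai20} and \citet{Shani20} reach inequalities of this kind through extended versions of the performance difference lemma.

\section{The special case of exponential weights: a variation bound}
\label{sec:exp}

\contrib{We establish~\eqref{eq:local} directly for exponential weights with any constant learning rate. This avoids the hybrid policies and the two applications of the performance difference lemma in \citet[Appendix~A]{JMS25}, and it improves the bound.}

Fix $\eta>0$ and consider the policies
\begin{equation}
\label{eq:exp}
\pi_{1,h}(a|s) = 1/A \qquad\mbox{and}\qquad
\pi_{t+1,h}(a|s) \propto \pi_{t,h}(a|s)\, \exp\bigl( \eta A_h^t(s,a) \bigr)\,.
\end{equation}
We measure the variation of the rewards by
\[
\Delta_T = \sum_{t=1}^{T-1} \delta_t\,, \qquad\mbox{where}\qquad
\delta_t = \max_{h,s,a}\, \bigl| r_{t+1,h}(s,a) - r_{t,h}(s,a) \bigr| \leq 1\,.
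\]

\begin{theorem}
\label{th:exp}
For all $T \geq 1$, the policies~\eqref{eq:exp} satisfy
\[
R_T \leq \frac{H\ln A}{\eta} + (1+\Delta_T)\,\frac{H(H+1)}{2}\,.
\]
\end{theorem}

If $[T]$ splits into $R$ intervals on which the rewards are constant, then $1+\Delta_T \leq R$ and we recover Theorem~4 of \citet{JMS25}. The control of the normalizing constant $u_t$ below is due to \citet[Section~5.3]{AKLM21} in the discounted setting; see \citet[Lemma~2]{BK26} for a finite-horizon statement. We derive it from Lemma~\ref{lm:improve}.

\begin{proof}
Fix $h$ and $s$, and write $p_t = \pi_{t,h}(\,\cdot\,|s)$ and $m = H-h+1$. By~\eqref{eq:exp}, there is a number $u_t$ such that
\begin{equation}
\label{eq:log}
Q_h^t(s,a) = u_t + \frac1\eta \ln \frac{p_{t+1}(a)}{p_t(a)} \qquad \mbox{for all } a\in\cA\,.
\end{equation}
Average this equality under $p_t$, and then under $p_{t+1}$. As Kullback--Leibler divergences are non-negative, we get $V_h^t(s) \leq u_t \leq U_h^t(s)$. Since $h$ and $s$ were arbitrary, Lemma~\ref{lm:improve} applies and gives $u_t \leq V_h^{\bpi_{t+1},t}(s)$.

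Passing from the rewards of episode $t$ to those of episode $t+1$ changes the value of a policy at stage $h$ by at most $m\delta_t$. Thus $u_t \leq V_h^{t+1}(s) + m\delta_t$ for $t<T$, while $u_T \leq m \leq V_h^1(s) + m$. Summing~\eqref{eq:log} over $t$ yields
\[
\sum_t Q_h^t(s,a) = \sum_t u_t + \frac{\ln\bigl(A\,p_{T+1}(a)\bigr)}{\eta}
\leq \sum_t V_h^t(s) + m\,(1+\Delta_T) + \frac{\ln A}{\eta}\,.
\]
This is~\eqref{eq:local} with $\epsilon_h = (H-h+1)(1+\Delta_T) + (\ln A)/\eta$. By Remark~\ref{rk:general}, $R_T \leq \epsilon_1+\cdots+\epsilon_H$, which is the stated bound.
\end{proof}

\end{document}
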